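# Sharp Exponents for the Long-Horizon Energy Error of Conformal Symplectic Models of Weakly Damped Integrable Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal symplectic networks such as CoSynFlow are iterated far beyond their training window, but their approximation theory covers only a fixed time interval. We determine how much the exact structure guarantees when the damping rate $|\gamma|$ is smaller than the one-window error $\varepsilon$. We measure the mean energy error over times of order $1/|\gamma|$.

Consider an integrable system with nondegenerate twist, in any dimension, and let the one-window error be measured in $C^r$ with $r$ large. Then the energy error of every conformal symplectic model is $O(\varepsilon^{1-\eta}/\sqrt{|\gamma|})$, for any fixed $\eta>0$. If the twist is definite and $|\gamma|$ exceeds a fixed power of $\varepsilon$, it is $O(\varepsilon^{1/2-\eta})$. CoSynFlow examples show that both exponents are optimal, the first for a specific system with at least two degrees of freedom.

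Uniform accuracy alone gives no such gain. For every smooth confining potential, some CoSynFlow with uniform error $O(|\gamma|)$ follows the *undamped* dynamics from most initial states, for any prescribed number of windows.

## 1 Introduction

Xu and Yaguchi [1] introduced CoSynFlow, a neural flow for damped Hamiltonian systems. They prove that it scales the symplectic form by exactly $e^{\gamma t}$, that this survives composition, and that the model approximates the true flow uniformly on a window $[0,T]$. In their experiments it also has a small energy error after many compositions. Their theorems do not address this observation, and we ask how far they can be improved in that direction.

The question raises three difficulties. First, the energy decays over a time of order $1/|\gamma|$, so an error $\varepsilon$ per window can accumulate to $\varepsilon/|\gamma|$. The structure has something to explain precisely when $\varepsilon\gg|\gamma|$. Second, the window is not short, so the backward error analysis used for integrators does not apply. Third, damping sweeps each trajectory through resonances between the system and the window length. Some trajectories are captured, so a useful bound must be an average over initial states.

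The main contributions are as follows.

- **A long-horizon guarantee.** For integrable systems with nondegenerate twist and errors small in a high $C^r$ norm, exact conformal symplecticity raises the tolerable one-window error from order $|\gamma|$ to $|\gamma|^{b}$ for any $b>1/2$. For definite twist any $b>0$ is tolerable (Theorem 1).
- **Optimal exponents.** The value $b=1/2$ fails for an explicit system of uncoupled oscillators. No system in the class admits a bound better than $\sqrt\varepsilon$ when $|\gamma|\ll\varepsilon$. With two or more degrees of freedom, the correct volume contraction alone gives no gain (Theorem 2).
- **A limit of uniform approximation.** The two properties proved in [1], exact structure and uniform accuracy, do not force most predicted trajectories to lose energy, even at accuracy $O(|\gamma|)$. This holds for every smooth confining potential, integrable or not (Theorem 3).

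The lower bounds concern the worst model of a given accuracy, not the model that training finds. The experiments of [1] have $|\gamma|T\ge0.4$. Our results concern much weaker damping.

## 2 Related Work

**Conformal symplectic networks and integrators.** CSympNet-ID [2] and CoSynFlow [1] combine symplectic shears with momentum scalings. Their density theorems concern a fixed step or interval and rest on the symplectic case [3, 4]. Conformal Hamiltonian systems are studied in [5]. Long-time results for their discretizations [6, 7, 8] use a small step and a modified equation. We assume only that the time-$T$ map is accurate.

**Averaging through resonances.** The closest result is Neishtadt's theorem [9], [10, §6.1]. For a perturbation of size $\varepsilon$ of a nondegenerate multifrequency system, averaging has mean error $O(\sqrt\varepsilon)$ over time $1/\varepsilon$. This corresponds to $|\gamma|\asymp\varepsilon$ here. Neishtadt and Okunev [11] treat two frequencies near separatrices, also with one small parameter. Restarting Neishtadt's theorem every $1/\varepsilon$ steps would give $\varepsilon^{3/2}/|\gamma|$, which says nothing once $|\gamma|\le\varepsilon^{3/2}$. Theorem 1 reaches every power of $\varepsilon$ below $2$ in general, and every power for definite twist. Capture and scattering at a resonance, which drive two of our examples, are classical [10].

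**Stability of actions.** Resonant normal forms and confinement by a definite twist come from Nekhoroshev theory [12, 13, 14, 15], as does fast drift along a null direction of an indefinite twist. Celletti and Lhotka [16] give local stability estimates with separate conservative and dissipative parameters. Our problem is global, since the actions change by order one. The main additional step is a volume estimate for the drift in a resonance that needs no convexity or steepness. Theorem 3 uses a rearrangement lemma of Katok [17].

## 3 Preliminaries and Problem Setting

### 3.1 Models and Errors

Let $H(q,p)=\frac12|p|^2+V(q)$ on $\mathbb R^{2d}$, where $V$ is smooth and confining, meaning $V\to\infty$ at infinity. Let $\omega=dq\wedge dp$, and let $\varphi_\gamma^t$ be the flow of
$$\dot q=p,\qquad \dot p=-\nabla V(q)+\gamma p,\qquad \gamma\le0 .$$
Fix a window $T>0$, a number $\tau>0$, and compact sets $K\subset K'$ with $K$ of positive volume. For $\gamma<0$ put $N=\lfloor\tau/(|\gamma|T)\rfloor$.

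A *conformal model* is a smooth diffeomorphism $\Phi$ of $\mathbb R^{2d}$ with $\Phi^*\omega=e^{\gamma T}\omega$. The *$C^r$ error* of a map $\Phi$ is $\|\Phi-\varphi_\gamma^T\|_{C^r(K')}$. Define
$$\operatorname{dist}(\Phi,\Phi')=\frac1N\sum_{n=1}^N\frac1{|K|}\int_K\min\big(1,\,|H(\Phi^nz)-H(\Phi'^nz)|\big)\,dz,\qquad \mathcal E(\Phi)=\operatorname{dist}(\Phi,\varphi_\gamma^T).$$
This is the averaged energy error of [1], sampled at the window boundaries and capped at one. The function $\operatorname{dist}$ satisfies the triangle inequality.

### 3.2 Integrable Systems

**Assumption (I).** An open set $U$ carries action-angle coordinates $(\theta,I)\in\mathbb T^d\times\Omega$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\Omega$ is an open box. On $U$,
$$H=h(I),\qquad I\cdot d\theta-p\cdot dq=dS,\qquad\det h''\neq0$$
for a function $S$. The sets are $K=\mathbb T^d\times\Omega_0$ and $K'=\mathbb T^d\times\Omega_1$ for closed boxes $\Omega_0,\Omega_1\subset\Omega$. The interior of $\Omega_1$ contains $e^{-s}\Omega_0$ for $0\le s\le\tau$.

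The condition involving $S$ says that the $I_j$ are the usual action integrals. We write $\nu=\nabla h$, and call the twist *definite* if $h''$ is positive or negative definite.

Constants $c,C$ and those implicit in $\lesssim$ may depend on all fixed data, but never on $\varepsilon$, $\gamma$ or the model.

## 4 Methodology: Models as Forced Systems

The first lemma lets us work with arbitrary conformal models. It is essentially the density theorem of [2], adapted to the blocks of [1].

**Lemma 1 (Realization).** *Every conformal model is a limit, in $C^r$ on compact sets for any $r$, of time-$T$ maps of CoSynFlows. For fixed $\gamma$, the error $\mathcal E$ converges along such a sequence.*

The second identifies the error of a conformal model with a periodic Hamiltonian forcing:
$$\dot\theta=\nu(I)+\partial_If,\qquad \dot I=\gamma I-\partial_\theta f,\qquad f(\theta,I,t+T)=f(\theta,I,t).\tag{1}$$

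**Lemma 2 (Suspension).** *Assume (I).*

*(i) Let $f=\alpha f_1$, with $f_1$ fixed and smooth and $0\le\alpha\le1$. There is a conformal model $\Phi_f$ with $C^r$ error $O(|\gamma|+\alpha)$ whose iterates agree with the solutions of (1), as long as these stay in $K'$.*

*(ii) Let $\Phi$ be a conformal model with $C^r$ error at most $\varepsilon$, where $r\ge2$, $|\gamma|\le\varepsilon$ and $\varepsilon$ is small. On any fixed compact subset of the interior of $K'$, it is the time-$T$ map of (1) for some $f$ with $\|f\|_{C^r}\lesssim\varepsilon$.*

The model $\Phi_0$ obeys $I(t)=e^{\gamma t}I(0)$ exactly. If $\operatorname{dist}(\Phi_f,\Phi_0)\ge2D$, then one of these two models has $\mathcal E\ge D$. We prove Theorem 2 this way, without solving the true system.

## 5 Theoretical Guarantees

Complete proofs are in the appendix.

**Theorem 1 (Long-horizon guarantee).** *Assume (I), and fix $\eta>0$ and $a\ge1$. There is $r=r(d,\eta,a)$ such that, for small $\varepsilon$ and $0<|\gamma|\le\varepsilon$, every conformal model with $C^r$ error at most $\varepsilon$ satisfies:*

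*(a) $\mathcal E(\Phi)\le C\varepsilon^{1-\eta}/\sqrt{|\gamma|}$;*

*(b) $\mathcal E(\Phi)\le C\varepsilon^{1/2-\eta}$, if the twist is definite and $|\gamma|\ge\varepsilon^a$.*

*Both bounds also hold with the average over $n$ replaced by a maximum inside the integral.*

*Proof sketch.* Divide the horizon into stages over which damping moves the actions by $\sigma$. Take $\sigma=\sqrt{|\gamma|}$ in (a) and $\sigma=\sqrt\varepsilon$ in (b). The mean error of one stage is about $\varepsilon$. For definite twist this follows from confinement in resonances. In general, a drift of length $D$ along a resonance forces $h$ to be nearly affine between its endpoints, which happens only on a set of volume about $\varepsilon/D$. The exact Jacobian determinant lets us add the stages.

**Theorem 2 (Optimality).** *Fix $r$. In each case below there is $c>0$ such that the statement holds whenever $\varepsilon\le c$ and $0<|\gamma|\le c\varepsilon$.*

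*(a) For each $d\ge2$ there is a system satisfying (I) for which some CoSynFlow with $C^r$ error at most $\varepsilon$ has $\mathcal E\ge c\min(1,\varepsilon/\sqrt{|\gamma|})$.*

*(b) For every system satisfying (I), some CoSynFlow with $C^r$ error at most $\varepsilon$ has $\mathcal E\ge c\sqrt\varepsilon$.*

*(c) For every system satisfying (I) with $d\ge2$, some diffeomorphism with $\det D\Phi\equiv e^{d\gamma T}$ and $C^r$ error at most $\varepsilon$ has $\mathcal E\ge c$.*

*Proof sketch.* In (a), a hardening and a softening oscillator have a resonance that does not detune, and crossing it produces a Fresnel integral. In (b), a resonance captures a volume of order $\sqrt\varepsilon$. In (c), a constant drift of the actions preserves volume.

**Theorem 3 (Uniform accuracy gives no gain).** *Let $V$ be any smooth confining potential and let $0<\kappa<1$. There is $C$ with the following property. For all small $|\gamma|>0$, every integer $n_0\ge1$ and every $\zeta>0$, there is a CoSynFlow whose time-$T$ map $\Phi$ has $C^0$ error at most $C|\gamma|$ and satisfies*
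$$|\Phi^nz-\varphi_0^{nT}z|\le\zeta\qquad(0\le n\le n_0)$$
*on a subset of $K$ of volume at least $(1-\kappa)|K|$. In particular, for small fixed $\kappa$, there are such models with $\mathcal E\ge c>0$ for all small $|\gamma|$.*

*Proof sketch.* Contract most of each cell of a fine grid towards the middle of that cell. The gaps between cells carry the required flux. A small symplectic rearrangement aligns the contracted regions with a union of thin energy shells, so most orbits avoid the gaps.

## 6 Conclusion

For integrable systems with nondegenerate twist, exact conformal symplecticity combined with accurate derivatives lets a model predict the mean energy decay even when its error far exceeds the damping. The tolerable error has exponent exactly $1/2$ over this class, and definite twist allows any positive exponent. The uniform norm of [1] cannot support such a guarantee, which suggests controlling derivatives during training when the damping is weak.

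We have not removed the factor $\varepsilon^{-\eta}$ or optimized $r$. We also do not know whether, for $d\ge2$, Theorem 1(b) survives when $|\gamma|$ is smaller than every power of $\varepsilon$.

## Appendix A Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $C_\lambda(q,p)=(q,\lambda p)$, and let
$$P_A(q,p)=(q,p-\nabla A(q)),\qquad Q_B(q,p)=(q+\nabla B(p),p).$$
By [4] and [3, Theorem 5], a smooth symplectic diffeomorphism of $\mathbb R^{2d}$ is a $C^r$ limit on compact sets of compositions of such shears, with one-hidden-layer networks as potentials. Apply this to $C_{e^{\gamma T}}^{-1}\circ\Phi$.

In a CoSynFlow block, set the coefficients of the known Hamiltonian terms and one of the two trainable potentials to zero. The block is then a single shear between two scalings. As in [1], the identities
$$C_\lambda P_A=P_{\lambda A}C_\lambda,\qquad C_\lambda Q_B=Q_{\lambda B(\cdot/\lambda)}C_\lambda$$
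move all scalings to the left and only rescale the potentials. Hence $C_{e^{\gamma T}}$ composed with any word of such shears is the time-$T$ map of a CoSynFlow. The last claim holds because $\mathcal E$ involves finitely many iterates. ∎

*Proof of Lemma 2.* Let $X_F$ denote the Hamiltonian vector field of $F$.

(i) By (I), $I\cdot\partial_I-p\cdot\partial_p=X_{-S}$. Choose a cutoff $\chi$, compactly supported in $U$ and equal to one near $K'$. Add $X_{\chi(f-\gamma S)}$ to the true vector field. The result is conformal, equals (1) near $K'$, and differs from the true field by $O(|\gamma|+\alpha)$ in $C^r$. Let $\Phi_f$ be its time-$T$ map.

(ii) Let $R^t$ be the flow of (1) with $f=0$, and put $G=(R^T)^{-1}\circ\Phi$. Then $G$ is $O(\varepsilon)$-close to the identity in $C^r$. The form $\Phi^*(p\cdot dq)-e^{\gamma T}p\cdot dq$ is closed on $\mathbb R^{2d}$, hence exact. The form $(R^T)^*(I\cdot d\theta)-e^{\gamma T}I\cdot d\theta$ is also exact. Therefore $G$ is exact symplectic.

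On a slightly smaller domain, $G$ has a generating function $W(\theta,I')$, periodic in $\theta$:
$$I=I'+\partial_\theta W,\qquad\theta'=\theta+\partial_{I'}W,\qquad\|W\|_{C^{r+1}}\lesssim\varepsilon .$$
Let $\beta(t)$ be smooth, equal to $0$ near $t=0$ and to $1$ near $t=T$. The maps $G_t$ generated by $\beta(t)W$ form a Hamiltonian isotopy, with Hamiltonian $g_t(\theta',I')=\beta'(t)W(\theta,I')$. Then $R^t\circ G_t$ solves (1) with $f=e^{\gamma t}g_t\circ R^{-t}$. This $f$ vanishes near $t=0$ and $t=T$, so it extends periodically. ∎

### A.2 Proof of Theorem 1

Rescale time so that $T=1$. Multiplying $\varepsilon$ by a constant and increasing $a$, we retain the hypotheses. Part (a) is trivial for $|\gamma|<\varepsilon^2$, so in both parts we may assume $\varepsilon^a\le|\gamma|\le\varepsilon$.

**Notation.** Let $\Omega^j$ be the $jc_0$-neighbourhood of $\bigcup_{0\le s\le\tau}e^{-s}\Omega_0$, where $c_0<1$ is so small that $\Omega^4\subset\Omega_1$. By Lemma 2(ii), the model is given by (1) over $\Omega^3$.

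Put $M=\varepsilon^{-\eta'}$, where $\eta'>0$ is small in terms of $d$ and $\eta$. Exponents $C$ in $M^C$ depend only on $d$. Logarithms of $1/\varepsilon$ are absorbed into $M$.

A *mode* $m=(k,l)\in\mathbb Z^{d+1}$ stands for the harmonic $e^{i(k\cdot\theta+2\pi lt)}$. Its divisor is
$$\delta_m(I)=k\cdot\nu(I)+2\pi l .$$

Set $\sigma=\sqrt{|\gamma|}$ in part (a) and $\sigma=\sqrt\varepsilon$ in part (b). Thus $|\gamma|\le\sigma\le\sqrt\varepsilon$. A stage has length $\ell=\lceil\sigma/|\gamma|\rceil$. For the solution of (1) starting at $(\theta_0,I_0)$ with $I_0\in\Omega^1$, define the stage error
$$e(\theta_0,I_0)=\min\Big(c_0,\ \sup_{0\le t\le\ell}|I(t)-e^{\gamma t}I_0|\Big).$$
The solution stays over $\Omega^3$ until this deviation reaches $c_0$, so $e$ is well defined. We will prove
$$\int_{\mathbb T^d\times\Omega^1}e\ \lesssim\ M^C\varepsilon.\tag{2}$$

**Step 1: adding the stages.** Assume (2). Extend $e$ by zero and put
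$$\Sigma(z)=\sum_{0\le j\ell<N}e(\Phi^{j\ell}z).$$
The sum has $O(1/\sigma)$ terms, and $\det D\Phi^n\ge e^{-d\tau}$ for $n\le N$. Changing variables gives $\int_K\Sigma\lesssim M^C\varepsilon/\sigma$.

If $\Sigma(z)<c_0$, induction shows that every stage starts over $\Omega^1$ and that
$$|I(\Phi^nz)-e^{\gamma n}I(z)|\le\Sigma(z)\qquad(n\le N).$$
Hence, for every $z\in K$,
$$\min\Big(1,\max_{n\le N}|H(\Phi^nz)-h(e^{\gamma n}I(z))|\Big)\lesssim\Sigma(z).$$
The true map $\varphi_\gamma^1$ is a conformal model with error zero, so it obeys the same estimate. The triangle inequality and a small choice of $\eta'$ give the theorem. It remains to prove (2).

**Step 2: normal form.** Let $\Lambda\subset\mathbb R^{d+1}$ be a subspace spanned by modes, let $I_0\in\Omega^1$, and let $M\sqrt\varepsilon\le\rho\le c_0$. Suppose that
$$|\delta_m|\ge\rho\ \text{ on }B(I_0,\rho)\quad\text{for every mode }m\notin\Lambda\text{ with }|m|\le M.\tag{3}$$
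Put $x=(I-I_0)/\rho$ and $\mu=\varepsilon/\rho^2\le M^{-2}$. Write $\|\cdot\|_s$ for the $C^s$ norm in $(\theta,x,t)$.

*Claim.* If $r$ is large, there are time-periodic symplectic coordinates $(\vartheta,J)$ over $B(I_0,\rho/2)$ with the following properties. They are $O(\mu)$-close to the identity in $\|\cdot\|_1$. In them $h+f$ becomes $h(J)+g+f_*$, where $g$ has only modes in $\Lambda$ and
$$\|g\|_1\lesssim\varepsilon,\qquad\|f_*\|_1\lesssim|\gamma|\varepsilon .$$

To prove this, add a momentum $E$ conjugate to $t$. Suppose that after $j$ steps the Hamiltonian is $h+E+g+f_j$, where $g$ has modes in $\Lambda$ and
$$\|g\|_{s+d+3}\lesssim\varepsilon,\qquad\|f_j\|_{s+d+3}\lesssim\varepsilon M^{-2j}.$$
Initially $g=0$ and $f_0=f$. Split $f_j$ into $f^{\rm res}$, with modes in $\Lambda$, and $f^{\rm low}$ and $f^{\rm high}$, with the remaining modes of size at most $M$ and greater than $M$.

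Define $\Xi$ by the Fourier coefficients $\Xi_m=f^{\rm low}_m/(i\delta_m)$. By (3), $|\partial_x^\beta\delta_m^{-1}|\lesssim|m|^{|\beta|}/\rho$. Summing the Fourier series gives
$$\|f^{\rm res}\|_{s+1}+\|f^{\rm low}\|_{s+1}+\rho\|\Xi\|_{s+1}\lesssim\varepsilon M^{-2j},\qquad\|f^{\rm high}\|_s\lesssim\varepsilon M^{-2j-2}.$$
The Hamiltonian flow $\psi^v$ of $\Xi$ fixes $t$ and moves $(\theta,x)$ by $O(\mu M^{-2j})$ in $C^s$. Also
$$(h+E)\circ\psi^1=h+E-\int_0^1f^{\rm low}\circ\psi^v\,dv .$$
The new Hamiltonian is therefore $h+E+(g+f^{\rm res})+f_{j+1}$, with
$$\|f_{j+1}\|_s\lesssim\varepsilon M^{-2j-2}+\varepsilon\mu M^{-2j}\lesssim\varepsilon M^{-2j-2}.$$
After $\lceil a/(2\eta')\rceil$ steps the remainder is $O(\varepsilon^{a+1})$. Each step uses $d+3$ derivatives and shrinks the $x$-domain by $O(\mu)$. This proves the claim and fixes $r$.

**Step 3: motion during a stage.** We have $J-I=O(\varepsilon/\rho)$ and $\partial J/\partial I=\mathrm{Id}+O(\mu)$. Along (1), it follows that
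$$\dot J=-\partial_\vartheta g+\gamma J+O(|\gamma|\mu).$$
If $\Lambda=\{0\}$, then $\partial_\vartheta g=0$. Integrating over the stage gives
$$e\lesssim\varepsilon/\rho+\sigma\mu\lesssim\varepsilon/\rho.\tag{4}$$

In general, put $u(t)=-\int_0^t\partial_\vartheta g$ and $w=J-u$. Then $u$ lies in the projection of $\Lambda$ to $\mathbb R^d$, and $|\dot w|\lesssim|\gamma|$. As long as $t\le\ell$ and $|u|\le\rho/4$, the solution stays over $B(I_0,\rho/2)$, and
$$|u|\lesssim\varepsilon t,\qquad|w-I_0|\lesssim\sigma+\varepsilon/\rho,\qquad|I(t)-e^{\gamma t}I_0|\lesssim|u|+\sqrt\varepsilon.\tag{5}$$

Suppose $\nu_*\in\mathbb R^d$ satisfies $k\cdot\nu_*+2\pi l=0$ for all $(k,l)\in\Lambda$. Then $\partial_tg=-\nu_*\cdot\partial_\vartheta g$. The damping and $f_*$ contribute $O(|\gamma|\varepsilon/\rho)$ to the derivative of $g$ along a solution, so
$$\dot g=-(\nu(J)-\nu_*)\cdot\dot u+O(|\gamma|\varepsilon/\rho).$$
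Consequently
$$\frac d{dt}\big[h(J)-h(w)-\nu_*\cdot u+g\big]=(\nu(J)-\nu(w))\cdot\dot w+O(|\gamma|\varepsilon/\rho)=O\big(|\gamma|(|u|+\varepsilon/\rho)\big).$$
Since $u(0)=0$ and $g=O(\varepsilon)$, integration gives
$$|h(w+u)-h(w)-\nu_*\cdot u|\ \lesssim\ \varepsilon+\sigma\sup_{[0,t]}|u|.\tag{6}$$

**Step 4: the nonresonant region.** Consider nonzero modes with $|m|\le M$. Let $\Delta_1(I)$ be the minimum of $|\delta_m(I)|$ over them. Let $\Delta_2(I)$ be the minimum of $\max(|\delta_m|,|\delta_{m'}|)$ over linearly independent pairs. Cap both at $1$. These functions are $O(M)$-Lipschitz, and on $\Omega^2$,
$$|\{\Delta_1\le b\}|\lesssim M^Cb,\qquad|\{\Delta_2\le b\}|\lesssim M^Cb^2.\tag{7}$$

To see this, take $b<1$ and recall that $\nu$ is a local diffeomorphism. The condition $|\delta_m|\le b$ forces $k\ne0$ and defines a slab of width $O(b)$ in frequency space. Two slabs with independent integer normals meet a bounded set in volume $O(b^2)$. If $m,m'$ are independent but $k,k'$ are parallel, eliminating $k$ gives $2\pi\le2Mb$. The second bound is then trivial.

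Where $\Delta_1(I_0)>M^3\sqrt\varepsilon$, condition (3) holds with $\Lambda=\{0\}$ and $\rho=c\Delta_1(I_0)/M$. By (4), $e\lesssim M\varepsilon/\Delta_1$. By (7), this region contributes $O(M^C\varepsilon)$ to (2). The remaining region
$$\mathcal R=\{I_0\in\Omega^1:\Delta_1(I_0)\le M^3\sqrt\varepsilon\}$$
has volume $O(M^C\sqrt\varepsilon)$.

**Step 5: the resonant region for definite twist.** It suffices to show $e\lesssim M^C\sqrt\varepsilon$ everywhere. For $1\le j\le d+3$, put
$$b_j=M^{(d+2)j}\sqrt\varepsilon,\qquad\Lambda_j=\operatorname{span}\{m:|m|\le M,\ |\delta_m(I_0)|\le b_j\}.$$
These spaces increase, so $\Lambda_j=\Lambda_{j+1}$ for some $j$. Then (3) holds with $\Lambda=\Lambda_j$ and $\rho=cb_{j+1}/M=cM^{d+1}b_j$.

Choose a basis of $\Lambda$ among its generating modes. Its Gram determinant is a positive integer, so its dual basis vectors have norm at most $M^d$. The orthogonal projection of $(\nu(I_0),2\pi)$ to $\Lambda$ therefore has norm $O(M^db_j)$. Subtract this projection and rescale the last coordinate to $2\pi$. This gives a vector $\nu_*$ as in Step 3, with $|\nu_*-\nu(I_0)|\lesssim M^db_j$.

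Definiteness gives $|h(w+u)-h(w)-\nu(w)\cdot u|\ge c|u|^2$. At the first time that $|u|$ reaches a value $D\le\rho/4$, (5) and (6) yield
$$D^2\lesssim M^db_jD+\varepsilon .$$
Thus $D\lesssim M^db_j\lesssim\rho/M$. So $|u|$ never reaches $\rho/4$, and $e\lesssim M^C\sqrt\varepsilon$. This proves (2) in part (b).

**Step 6: the resonant region in general.** Now $\sigma^2=|\gamma|$, so $\ell\le2/\sigma$. By (7), the set $\{\Delta_2\le2M^4\sqrt\varepsilon\}$ has volume $O(M^C\varepsilon)$ and may be discarded. Divide the rest of $\mathcal R$ into $O(\log(1/\varepsilon))$ classes
$$b\le\Delta_2<2b,\qquad M^4\sqrt\varepsilon\le b\le1,$$
and fix one class.

Let $m=(k,l)$ attain $\Delta_1(I_0)$, so that $k\neq0$. Condition (3) holds with $\Lambda=\mathbb Rm$ and $\rho=cb/M$. Here $u$ is parallel to $k$, and we take $\nu_*=-2\pi lk/|k|^2$.

Suppose that $|u|$ reaches $D\in[\sqrt\varepsilon,\rho/4]$ during the stage. At the first such time, $u=D\hat k$ with $\hat k=\pm k/|k|$. By (5), $D\lesssim\varepsilon/\sigma$, that is, $\sigma\lesssim\varepsilon/D$. Define
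$$F(I)=\frac{h(I+D\hat k)-h(I)}D-\nu_*\cdot\hat k .$$
By (6), $|F(w)|\lesssim\varepsilon/D$. By (5), $|w-I_0|\lesssim\varepsilon/D$. Hence
$$|F(I_0)|\lesssim\varepsilon/D.\tag{8}$$

The function $F$ depends only on $m$, $D$ and the sign. Its second derivatives are bounded, and $\nabla F=h''\hat k+O(D)$ is bounded away from zero because $\det h''\ne0$. Take the union over the $O(M^{d+1})$ modes and both signs. The actions satisfying (8) then have total volume $O(M^C\varepsilon/D)$. Inside any ball of radius $\rho$ they have volume $O(M^C\rho^{d-1}\varepsilon/D)$.

First consider solutions for which $|u|$ reaches $\rho/4$. Cover the class by balls of radius $\rho$, centred at a maximal $\rho$-separated subset. These balls lie in $\{\Delta_2\le Cb\}$, so by (7) there are $O(M^Cb^2\rho^{-d})$ of them. Using (8) with $D=\rho/4$, the initial states of these solutions have volume
$$\lesssim M^Cb^2\rho^{-d}\cdot\rho^{d-2}\varepsilon\lesssim M^C\varepsilon .$$

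For all other solutions in the class, $e\lesssim\sqrt\varepsilon+\sup|u|$ by (5). Their contribution to (2) is therefore
$$\lesssim\sqrt\varepsilon\,|\mathcal R|+\int_{\sqrt\varepsilon}^{1}\frac{M^C\varepsilon}D\,dD\lesssim M^C\varepsilon .$$
Summing over the classes proves (2) in part (a). ∎

### A.3 Proof of Theorem 2

We take $\alpha$ to be at most a small multiple of $\varepsilon$. By Lemma 2(i), $\Phi_f$ and $\Phi_0$ then have $C^r$ error at most $\varepsilon/2$. By Lemma 1 and the triangle inequality, in (a) and (b) it suffices to bound $\operatorname{dist}(\Phi_f,\Phi_0)$ from below. Write $s=|\gamma|t$ and $\bar I(t)=e^{\gamma t}I(0)$.

**Part (a).** Take
$$V(q)=\tfrac12\tanh^2q_2+\tfrac12\sum_{i\ne2}\tan^2q_i$$
on the region where all actions are less than $3/4$. Continue each summand smoothly to a confining potential.

The substitutions $\sin q$ and $\sinh q$ turn the one-dimensional motions of energy $E$ into harmonic ones, with frequencies $\sqrt{1+2E}$ and $\sqrt{1-2E}$ respectively. Since $dE/dI$ is the frequency,
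$$h(I)=I_2-\tfrac12I_2^2+\sum_{i\neq2}\big(I_i+\tfrac12I_i^2\big).$$
Thus (I) holds with $\Omega=(0,3/4)^d$, any closed box $\Omega_0\subset\Omega$ of positive volume, and a suitable $\Omega_1$.

For integers $j\ge1$ and $l$, put
$$\psi=j(\theta_1+\theta_2)+2\pi lt/T,\qquad f=\alpha\cos\psi,\qquad y=I_1-I_2 .$$
Equation (1) gives
$$\dot y=\gamma y,\qquad\dot\psi=j(y-y_*),\qquad y_*=-2-\frac{2\pi l}{jT}.$$
The possible values of $y_*$ are dense. We can therefore fix $j$, $l$ and a small box $\Omega'\subset\Omega_0$ such that $y_*\ne0$ and $y_*/y\in[e^{-\tau/4},e^{-\tau/8}]$ on $\Omega'$.

For initial actions in $\Omega'$, we have $I(t)=\bar I(t)+x(t)(1,1,0,\dots,0)$, where
$$x(t)=\frac{j\alpha}{|\gamma|}\operatorname{Im}\Big[e^{i\psi(0)}\int_0^se^{v-s}e^{iP(v)/|\gamma|}\,dv\Big],\qquad P(v)=j\int_0^v\big(e^{-v'}y(0)-y_*\big)dv' .$$
The phase satisfies $|P''|\ge c$ on $[0,\tau]$, and its only critical point lies in $[\tau/8,\tau/4]$. By van der Corput's lemma, the integral is $O(\sqrt{|\gamma|})$ for all $s\le\tau$. By stationary phase, its modulus is at least $c\sqrt{|\gamma|}$ for $s\in[\tau/2,\tau]$.

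Take $\alpha=c_1\min(\varepsilon,\sqrt{|\gamma|})$ with $c_1$ small. Then $|x|<1/3$ and the solution stays in $K'$. The quadratic terms of $h$ cancel, leaving
$$h(I)-h(\bar I)=x\,(2+\bar I_1-\bar I_2),$$
where the last factor lies in $[1,3]$. The initial phase $\psi(0)$ is uniformly distributed, and $P$ does not depend on it. Averaging gives $\operatorname{dist}(\Phi_f,\Phi_0)\gtrsim\alpha/\sqrt{|\gamma|}$, as required.

**Part (b).** Choose $I^0$ in the interior of $\Omega_0$ with $I^0\ne0$ and $\nu(I^0)\ne0$. Choose $k\in\mathbb Z^d$ such that
$$k\cdot\nu,\qquad k\cdot h''I,\qquad k\cdot h''k$$
are all nonzero at $I^0$. After moving $I^0$ slightly and multiplying $k$ by an integer, the function $\delta(I)=k\cdot\nu(I)+2\pi l/T$ vanishes at $I^0$ for some $l\in\mathbb Z$.

Write $I=y+xk$ with $y\perp k$. Near $I^0$, the surface $\delta=0$ is a graph $I_*(y)=y+x_*(y)k$. Differentiating along this graph gives
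$$\beta(y):=x_*-y\cdot\nabla x_*=\frac{k\cdot h''I_*}{k\cdot h''k}\ne0 .$$

Let $\varsigma$ be the sign of $k\cdot h''k$, and let $\alpha$ be a small fixed multiple of $\varepsilon$. Put
$$\psi=k\cdot\theta+2\pi lt/T,\qquad f=-\varsigma\alpha\cos\psi,\qquad\xi=x-x_*(y).$$
Then (1) gives
$$\dot y=\gamma y,\qquad\dot\psi=\delta(I),\qquad\dot\xi=\gamma\xi+\gamma\beta(y)-\varsigma\alpha\sin\psi .$$
Define
$$W(y,\xi)=\varsigma\int_0^\xi\delta(I_*(y)+vk)\,dv,\qquad G=W+\alpha(1-\cos\psi)-\varsigma\gamma\beta(y)\psi .$$
We have $W\asymp\xi^2$ and $\partial_yW=O(\xi^2)$. Direct differentiation yields
$$\dot G=\gamma\,y\cdot\partial_yW+\varsigma\gamma\,\delta\,\xi-\varsigma\gamma^2\psi\,y\cdot\nabla\beta .$$

Assume $|\gamma|\le c_1^2\alpha$, with $c_1$ small. In the box $|\psi|\le1$, $|\xi|\le\sqrt\alpha$, we have $\dot G=O(|\gamma|\alpha)$. On its boundary, $G\ge c_2\alpha$ with $c_2$ independent of $c_1$.

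Start with $y$ in a fixed small neighbourhood of its value at $I^0$, and with $|\psi|\le c_1$ and $|\xi|\le c_1\sqrt\alpha$. These initial states have volume $\gtrsim\sqrt\alpha$ and satisfy $G\le Cc_1^2\alpha$. For small fixed $c_1$ and $s_0\le\tau$, they stay in the box while $s\le s_0$. During that time,
$$I(t)-\bar I(t)=\big[x_*(e^{-s}y(0))-e^{-s}x_*(y(0))\big]k+O(\sqrt\alpha)=s\beta k+O(s^2+\sqrt\alpha).$$
Since $\beta\,k\cdot\nu\ne0$, after decreasing $s_0$ the two energies differ by at least $c$ for $s\in[s_0/2,s_0]$. Thus $\operatorname{dist}(\Phi_f,\Phi_0)\gtrsim\sqrt\alpha$.

**Part (c).** Take $I^0$ as in (b), and put $v=\nu(I^0)$. The field $v\cdot\partial_I$ is divergence free, so its contraction with the volume form is a closed $(2d-1)$-form on $U$. This form is exact, because $U$ retracts to $\mathbb T^d$ and $2d-1>d$. Cutting off a primitive gives a compactly supported divergence-free field $Y$ that equals $v\cdot\partial_I$ near $K'$.

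Add $|\gamma|Y$ to the field defining $\Phi_0$. Its time-$T$ map $\Phi$ has determinant $e^{d\gamma T}$ and $C^r$ error $O(|\gamma|)$. Its actions are
$$I(t)=\bar I(t)+(1-e^{-s})v .$$
For $I(0)$ near $I^0$ and $s$ in a small fixed interval $[s_0/2,s_0]$, the energy exceeds $h(\bar I)$ by a positive constant. Hence $\operatorname{dist}(\Phi,\Phi_0)\ge c$, and one of these two maps proves the claim. ∎

### A.4 Proof of Theorem 3

Put $\lambda=e^{\gamma T}$. Let $B$ be a sublevel set of $H$ that contains $K'$ and $\{H\le\max_KH+1\}$. We use Katok's Basic Lemma [17] in the following form.

*Let $A,A'$ be measurable subsets of an open cube in $\mathbb R^{2d}$. There are symplectic diffeomorphisms $g$, compactly supported in the cube, for which $|g(A)\triangle A'|$ is arbitrarily close to $\big||A|-|A'|\big|$.*

**Local contraction.** Choose $\kappa'>0$ with $\beta:=(1-2\kappa')^d>1-\kappa/2$. Fix a smooth $1$-periodic function $b$ with $b'\le1$ and $b(x)=x-\frac12$ on $[\kappa',1-\kappa']$. For a mesh size $0<\delta\le|\gamma|$, define
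$$F(x)=x-(1-\lambda)\,\delta\,b(x/\delta),\qquad D(q,p)=\Big(F(q_i),\ \frac{\lambda p_i}{F'(q_i)}\Big)_{i\le d}.$$
Then $F'\ge\lambda$, and $D$ is a diffeomorphism with $D^*(p\cdot dq)=\lambda\,p\cdot dq$. On bounded sets it moves points by $O(|\gamma|)$, uniformly in $\delta$.

Let
$$G=\{(q,p):q_i/\delta\bmod1\in[\kappa',1-\kappa']\text{ for all }i\}.$$
For each open cube $Q$ of the $\delta$-grid in $\mathbb R^{2d}$, we have $|G\cap Q|=\beta|Q|$. On $G$, the map $D$ fixes $p$ and contracts $q$ towards the centre of its cell. Hence $D(G\cap Q)\subset G\cap Q$.

Fix $\delta$ so small that the following holds. Every sequence with $z_0\in K$ and $|z_{n+1}-\varphi_0^Tz_n|\le\sqrt{2d}\,\delta$ stays in $B$, and within $\zeta/2$ of the undamped orbit of $z_0$, for $n\le n_0$.

**Alignment with energy shells.** The set $W_j=\{z:jH(z)\bmod1\in[0,\beta]\}$ is invariant under $\varphi_0^T$. Since $\nabla H\ne0$ almost everywhere, $H$ pushes volume forward to an absolutely continuous measure. Therefore, for every bounded measurable set $A$,
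$$|W_j\cap A|\to\beta|A|\qquad(j\to\infty).$$

Apply Katok's lemma to $W_j\cap Q$ and $G\cap Q$, in each of the finitely many cubes that meet $B$. For large $j$ we obtain a symplectic diffeomorphism $g$ that preserves every grid cube. The part $Z$ of $g^{-1}(G)\triangle W_j$ lying in these cubes has arbitrarily small volume. Add the faces of the cubes to $Z$, and define
$$\Phi=g^{-1}\circ D\circ g\circ\varphi_0^T .$$
This is a conformal model with $C^0$ error $O(\delta+|\gamma|)=O(|\gamma|)$.

Start from $z_0\in K\cap W_j$, and write $z_n=\Phi^nz_0$ and $y_n=\varphi_0^Tz_n$. Discard $z_0$ if $y_n\in Z$ or $z_{n+1}\in Z$ for some $n<n_0$. The discarded volume is at most $2n_0\lambda^{-dn_0}|Z|$. For large $j$ and small $|Z|$, the remaining states have volume at least $(1-\kappa)|K|$.

For such a state, suppose $z_n\in W_j\cap B$. Then $y_n\in W_j\cap B$, so $g(y_n)\in G$. Hence $z_{n+1}$ lies in $g^{-1}(G)$ and in the same cube as $y_n$. Since $z_{n+1}\notin Z$, it lies in $W_j$. By induction and the choice of $\delta$, the orbit stays within $\zeta/2$ of the undamped orbit for $n_0$ steps. Lemma 1 replaces $\Phi$ by a CoSynFlow.

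**The energy error.** The true flow satisfies
$$H(z)-H(\varphi_\gamma^tz)=|\gamma|\int_0^t|p|^2\,dt' .$$
For $|\gamma|t\le\tau$, it carries the uniform distribution on $K$ to the uniform distribution on a subset of $B$ of volume at least $e^{-d\tau}|K|$. The mean of $|p|^2$ is therefore bounded below. So the mean energy loss is at least $c$ for $N/2\le n\le N$. The loss is bounded, so a positive lower bound survives capping it at one.

Take $n_0=N$, with $\kappa$ and $\zeta$ small and fixed. The model changes the energy by $O(\zeta)$ outside a fraction $\kappa$ of $K$. Hence $\mathcal E\ge c'>0$. ∎
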